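# Importance Weighting Is Universal for Conservative Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the guarantee of A-Crab (Zhu, Rashidinejad and Jiao, 2023), an offline reinforcement learning (RL) method that controls weighted average Bellman errors. Besides value realizability, A-Crab assumes a small class of weight functions. We show that *every* single-policy assumption that permits sample-efficient learning supplies a suitable weight class.

1. For an arbitrary family of MDPs and data distributions, one quantity, the *weight complexity*, lies between $\Omega(N)$ and $\tilde O(N^3)$, where $N$ is the minimax sample complexity of competing with a given policy. The exponent three is optimal.
2. The A-Crab program therefore succeeds, with polynomial overhead, under every learnable single-policy assumption.
3. For arbitrary policy classes, a joint version of the program matches the value certified by any pessimistic algorithm, instance by instance.

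The results are information-theoretic, and their dependence on the number of states is polylogarithmic.

## 1 Introduction

Offline RL seeks a good policy from a fixed set of transitions. In a large state space the learner relies on a class $\mathcal F$ of candidate value functions, and it hopes to compete with any policy that the data cover. Realizability of $\mathcal F$ and bounded concentrability are not enough for this purpose (Foster et al., 2022; Jia et al., 2024). Positive results therefore add a further assumption, such as Bellman completeness or a stronger form of coverage.

For A-Crab, Zhu et al. (2023) assume that a small class $\mathcal W$ contains the density ratio of the comparator policy and that this ratio has a bounded second moment. They ask for algorithms whose coverage requirements are minimal. They also leave open the design of a coverage measure that reflects both policy visitation and the hypothesis class.

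It has not been known what "minimal" should mean. Upper bounds give a growing list of sufficient conditions, and lower bounds concern families built to be hard. Neither excludes a tractable assumption on which every small weight class fails. This leads to the following question:

> *Which assumptions on a comparator policy make offline RL sample-efficient, and does any of them call for a method beyond weighted average Bellman errors?*

We characterize these assumptions up to polynomial factors and show that none of them does. Appendix A discusses earlier work in more detail.

**Table 1.** Conditions for offline RL with a realizable value class.

| Work | Condition | Result |
|---|---|---|
| Xie and Jiang (2021) | pushforward coverage | sufficient |
| Xie et al. (2021) | completeness and $C^\pi_{\rm Bellman}$ | sufficient |
| Zanette and Wainwright (2022) | a suitable class of test functions | sufficient |
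| Zhu et al. (2023) | $w^\pi\in\mathcal W$ and $C^\pi_{\ell_2}$ | sufficient |
| Foster et al. (2022) | concentrability | insufficient |
| Jia et al. (2024) | aggregated concentrability | upper bound; lower bound for constructed families |
| This work | small weight complexity | necessary and sufficient for every family |

### 1.1 Contributions

**1. A necessary and sufficient condition.** Theorem 1 starts from any learner that uses $N$ transitions. It extracts a weight class of log-cardinality $\tilde O(N^2)$ that exposes every overly pessimistic value function with strength $\Omega(1/N)$.

**2. Universality of A-Crab.** With this class, the original A-Crab program competes with the comparator (Corollary 1). After a convex enlargement of $\mathcal F$, one weight from a small class reproduces the density ratio on all Bellman errors (Theorem 2). In this weak sense, weight realizability is necessary.

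**3. Arbitrary policy classes.** Every learner with a partial-coverage guarantee can be made pessimistic. Every pessimistic algorithm is in turn matched by a weighted Bellman error program (Theorem 3). The overhead does not depend on the size of the value class or the policy class.

**4. Optimality of the exponent.** The cube in Theorem 1 cannot be reduced (Proposition 4.1).

## 2 Background

**Notation.** The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$, and $Pg=\mathbb E_P[g]$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. The symbol $\tilde O$ also hides logarithmic factors.

### 2.1 Markov decision process

Fix finite state and action sets $\mathcal S,\mathcal A$ and a finite reward set in $[0,1]$ that contains $0$ and $1$. Fix also an initial distribution $\rho$ and a discount $\gamma\in(0,1)$, and let $V=1/(1-\gamma)$. An MDP assigns to each $(s,a)$ a joint law of $(r,s')$.

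A policy $\pi$ has action-value function $Q^\pi$, discounted occupancy $d^\pi$, Bellman operator $\mathcal T^\pi$ and normalized value $J(\pi)=\mathbb E_{d^\pi}[r]$. For a function $f$, write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $J_f(\pi)=(1-\gamma)\mathbb E_\rho f(s,\pi)$. Telescoping gives

$$J(\pi)-J_f(\pi)=\mathbb E_{d^\pi}[\mathcal T^\pi f-f].\tag{1}$$

### 2.2 Function approximation

The value class $\mathcal F$ is finite unless stated otherwise. We use the following normalization. There are two absorbing *exit states* $\bot$ and $\top$, which pay $0$ and $1$. Each $f\in\mathcal F$ takes the correct values $0$ and $V$ there, and lies in $[V/4,3V/4]$ elsewhere. Any problem takes this form after we map $r$ to $1/4+r/2$, map $f$ to $V/4+f/2$, and add two unreachable states.

The normalized temporal-difference error of a transition $z=(s,a,r,s')$ is

$$u^\pi_f(z)=(1-\gamma)\big(r+\gamma f(s',\pi)-f(s,a)\big)\in[-1,1].$$

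### 2.3 Offline reinforcement learning

An *instance* $I$ is an MDP together with a data distribution $\mu\in\Delta(\mathcal S\times\mathcal A)$. It is *behavior-generated* if $\mu$ is the occupancy of some policy. The dataset $\mathcal D$ consists of i.i.d. transitions with $(s,a)\sim\mu$. Their common law is $P_I$, and $\mathbb E_{\mathcal D}$ is the empirical mean.

Let $\mathcal Z$ be the set of transitions that respect the exit states. We put $\ell=\log|\mathcal Z|$, the description length of one transition.

### 2.4 Coverage of offline dataset

Fix a comparator $\pi$, and abbreviate $u_f=u_f^\pi$ and $J_f=J_f(\pi)$. Let $J_I$ be the value of $\pi$ in $I$, and call $I$ *realizable* if $Q^\pi\in\mathcal F$.

A *condition* is any set $\mathcal C$ of realizable instances. Thus any assumption about $\pi$ defines a condition, whether it concerns coverage, dynamics or representation.

**Definition 1 (Selection complexity).** A selection rule receives $N$ transitions from each of two realizable instances $I_1,I_2$. It must output $j$ with probability at least $3/4$ whenever $I_j\in\mathcal C$ and $J_{I_j}>J_{I_{3-j}}+\epsilon$. We call $I_{3-j}$ the *rival*. The least $N\ge1$ for which such a randomized rule exists is $N_\epsilon(\mathcal C)$.

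This task is the simplest case of a single-policy guarantee. Join the two instances at a new initial state with two actions. Consider the two policies that choose a branch and then follow $\pi$. Their $Q$-functions lie in a class of size $|\mathcal F|^2$, and $N$ transitions of the joined MDP can be simulated from $N$ transitions of each branch. A learner that chooses between these policies with expected regret at most $\gamma\epsilon/4$ is a selection rule.

Nothing beyond realizability is assumed of the rival, which is what makes the assumption single-policy. For example, the assumptions of Zhu et al. survive joining. If the data are split evenly, the comparator's density ratio merely doubles.

For a weight $w:\mathcal S\times\mathcal A\to[-1/2,1/2]$, define its *strength* against $f$ by

$$\Phi_P(w,f)=\mathbb E_P\big[w\,u_f-2(w\,u_f)^2\big].$$

This is a weighted average Bellman error, less a charge for its second moment.

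**Definition 2 (Weight complexity).** Let $\kappa\in(0,1]$. A finite nonempty set $\mathcal W$ of weights is a *$(\kappa,\epsilon)$-witness class* for $\mathcal C$ if

$$\max_{w\in\mathcal W}\Phi_{P_I}(w,f)\ge\kappa\qquad\text{for all }I\in\mathcal C\text{ and }f\in\mathcal F\text{ with }J_f<J_I-\epsilon .$$

The weight complexity $\mathsf{WC}_\epsilon(\mathcal C)$ is the infimum of $\log(2|\mathcal F||\mathcal W|)/\kappa$ over all such pairs $(\mathcal W,\kappa)$.

Both visitation structure and hypothesis class structure make this quantity small. The proof is in Appendix B.

**Proposition 2.1 (Comparison with concentrability).** Let $\epsilon\in(0,1]$ and $C\ge1$.

(i) Suppose that throughout $\mathcal C$ the ratio $w^\pi=d^\pi/\mu$ lies in a class $\mathcal W_0$, and $C^\pi_{\ell_2}=\|w^\pi\|_{2,\mu}\le C$. Then $\mathsf{WC}_\epsilon\le10V^2C^2\log(2|\mathcal F||\mathcal W_0|)/\epsilon^2$.

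(ii) Suppose that throughout $\mathcal C$, every $f\in\mathcal F$ satisfies $\mathcal T^\pi f\in\mathcal F$ and $\|f-\mathcal T^\pi f\|^2_{2,d^\pi}\le C\|f-\mathcal T^\pi f\|^2_{2,\mu}$. Then $\mathsf{WC}_\epsilon\le8V^2C\log(2|\mathcal F|^3)/\epsilon^2$.

## 3 Pessimism with Weighted Average Bellman Errors

### 3.1 The A-Crab program

For a finite policy class $\Pi$ and a class $\mathcal W$ of nonnegative weights, let

$$\mathcal L_{\mathcal D}(\pi,f)=\mathbb E_{\mathcal D}[f(s,\pi)-f(s,a)],\qquad \mathcal E_{\mathcal D}(\pi,f)=V\max_{w\in\mathcal W}\big|\mathbb E_{\mathcal D}[w\,u_f^\pi]\big| .$$

With regularization parameter $2$, the program of Zhu et al. is

$$\hat\pi\in\arg\max_{\pi\in\Pi}\mathcal L_{\mathcal D}(\pi,f^\pi),\qquad f^\pi\in\arg\min_{f\in\mathcal F}\ \mathcal L_{\mathcal D}(\pi,f)+2\mathcal E_{\mathcal D}(\pi,f).\tag{2}$$

### 3.2 Main algorithm

For the sharp form of our result we use a constrained variant that accounts for variance.

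> **Algorithm 1.** Input: $N$ transitions, classes $\mathcal F,\Pi,\mathcal W$ with weights in $[-1/2,1/2]$, and a confidence level $\delta$.
> 1. Set $L=\log(2|\mathcal F||\Pi||\mathcal W|/\delta)$.
> 2. For $\pi\in\Pi$, let $\mathcal F_\pi=\{f\in\mathcal F:\max_{w\in\mathcal W}\mathbb E_{\mathcal D}[wu_f^\pi-(wu_f^\pi)^2]\le L/N\}$.
> 3. Set $\underline J(\pi)=\min_{f\in\mathcal F_\pi}J_f(\pi)$, or $0$ if $\mathcal F_\pi$ is empty.
> 4. Output a maximizer of $\underline J$.

**Proposition 3.1.** Suppose $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$ and $N\ge4L/\kappa$. With probability at least $1-\delta$, both of the following hold:

- $\underline J(\pi)\le J(\pi)$ for all $\pi\in\Pi$.
- $\underline J(\pi)\ge J(\pi)-\epsilon$ for every $\pi$ for which $\mathcal W$ is a $(\kappa,\epsilon)$-witness class on the true instance.

The output is then within $\epsilon$ of each such policy.

This is a standard concentration argument, given in Appendix C.2. Our main work is its converse.

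## 4 Theoretical Analysis

### 4.1 A characterization of learnable conditions

**Theorem 1 (Main theorem).** For every condition $\mathcal C$ and $\epsilon\in(0,1]$, the number $N=N_\epsilon(\mathcal C)$ satisfies

$$N\ \lesssim\ \mathsf{WC}_\epsilon(\mathcal C)\ \lesssim\ N^3\ell^2+N\log|\mathcal F| .$$

More precisely, a selection rule with sample size $N$ yields a $(\kappa,\epsilon)$-witness class with

$$\kappa=2^{-13}/N,\qquad \log|\mathcal W|\le\log|\mathcal F|+O(N^2\ell^2).$$

Suppose instead that $\mathcal C$ is behavior-generated and the rule works only against behavior-generated rivals. Then such a class exists with $\kappa=2^{-13}/(VN)$ and an additional $O(\log V)$ in $\log|\mathcal W|$.

Section 5 sketches the proof, and Appendix C gives it in full. We note two consequences.

**Lower bounds by counting.** To prove that a condition is hard for all algorithms, it suffices to show that no small set of functions correlates with its Bellman errors. The theorem constructs the indistinguishable instances.

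**Learnable conditions can be combined.** Suppose each of $m$ conditions is learnable from $N$ transitions, possibly by unrelated methods. Merging their witness classes shows that their union is learnable from $O(N^3\ell^2+N\log(m|\mathcal F|))$ transitions.

### 4.2 Universality of A-Crab

**Corollary 1.** Let $\mathcal C$ be behavior-generated, and suppose selection against behavior-generated rivals is possible with $N$ transitions. Then there is a class of bounded nonnegative weights with the following property. Take any $I\in\mathcal C$ and any finite $\Pi\ni\pi$ whose $Q$-functions lie in $\mathcal F$. From

$$\mathrm{poly}\big(N,\ell,V,1/\epsilon,\log(|\mathcal F||\Pi|/\delta)\big)$$

transitions, program (2) returns $\hat\pi$ with $J(\hat\pi)\ge J(\pi)-6\epsilon$, with probability at least $1-\delta$.

A witness may depend on the function it refutes, whereas the ratio $w^\pi$ serves for all functions at once. Convexity removes this difference. Let $\mathcal K=\mathrm{conv}(\mathcal F-\mathcal F)$ and $\bar{\mathcal F}=\mathcal F+\mathcal K$. Scale the rewards so that $\bar{\mathcal F}$ obeys the normalization of Section 2.2.

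**Theorem 2 (Weak weight realizability is necessary).** Suppose selection for $\mathcal C$ is possible with $N$ transitions against all rivals with $Q^\pi\in\bar{\mathcal F}$. Then there is a class $\mathcal W^\star$ of signed functions bounded by $O(N)$, with $\log|\mathcal W^\star|\le\mathrm{poly}(N,\ell,\log|\mathcal F|,1/\epsilon)$, such that each $I\in\mathcal C$ has a single $w\in\mathcal W^\star$ satisfying

$$\Big|\mathbb E_\mu[w\,(\mathcal T^\pi f-f)]-\mathbb E_{d^\pi}[\mathcal T^\pi f-f]\Big|\le3\epsilon\qquad\text{for all }f\in\mathcal F .$$

The ratio $w^\pi$, when it exists, satisfies this relation with zero error. Both results are proved in Appendix D.

### 4.3 Arbitrary policy classes

A learner might exploit the realizability of many policies at once, or return a policy other than the comparator. Weighted Bellman errors still suffice if policies are tested jointly.

Let $\Pi$ be any finite policy set, such as all deterministic policies, and allow $\mathcal F$ to be infinite. Let $\mathcal U$ be the set of instances with $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. Let $\Theta$ be the set of *profiles* $\theta=(f_\pi)_{\pi\in\Pi}$ that equal $(Q^\pi)_{\pi\in\Pi}$ for some instance in $\mathcal U$.

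For a mixture $p\in\Delta(\Pi)$ and a tuple $\mathbf w=(w_\pi)_{\pi\in\Pi}$ of real-valued weights, put

$$J_\theta(p)=\sum_\pi p(\pi)J_{f_\pi}(\pi),\qquad X_{\mathbf w,\theta}=\sum_\pi w_\pi\,u^\pi_{f_\pi}.$$

Given classes $\mathcal W_\theta$ and a threshold $t$, the joint program is

$$\hat p\in\arg\max_{p\in\Delta(\Pi)}\ \inf_{\theta\in\hat\Theta}J_\theta(p),\qquad \hat\Theta=\Big\{\theta\in\Theta:\max_{\mathbf w\in\mathcal W_\theta}\mathbb E_{\mathcal D}[\min(X_{\mathbf w,\theta},1)]<t\Big\}.\tag{3}$$

Call an algorithm *pessimistic* if it outputs $\hat\pi\in\Pi$ and $\hat v\in[-1,1]$ such that $\mathbb E[\hat v]\le\mathbb E[J(\hat\pi)]$ on every instance in $\mathcal U$.

**Theorem 3.** Let $\epsilon,\delta\in(0,1/2]$.

(a) For every pessimistic algorithm that uses $N$ transitions, there are a threshold $t$ and classes with $\log|\mathcal W_\theta|\lesssim N^2\ell^2/\epsilon^2$ such that the following holds. Run (3) on

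$$n\gtrsim N^4\ell^2/\epsilon^4+N^2\log(1/\delta)/\epsilon^2$$

transitions from any instance in $\mathcal U$. With probability at least $1-\delta$, its output satisfies $J(\hat p)\ge\mathbb E[\hat v]-2\epsilon$.

(b) Let $\mathcal C\subseteq\mathcal U$, and let $J^\circ:\mathcal C\to[0,1]$ be a benchmark, such as the value of the best covered policy. Consider a learner that receives $N$ transitions from each of $I_1,I_2\in\mathcal U$ and returns a branch and a policy in $\Pi$. Suppose that whenever $I_j\in\mathcal C$, its output has value at least $J^\circ(I_j)-\epsilon$ with probability at least $1-\epsilon^3$. Then some pessimistic algorithm uses at most $N/\epsilon^2$ transitions and has $\mathbb E[\hat v]\ge J^\circ(I)-4\epsilon$ for all $I\in\mathcal C$.

The proof is in Appendix E.

### 4.4 Optimality of the exponent

**Proposition 4.1.** For each integer $k\ge8$ there is a condition with $|\mathcal F|=2$, $\gamma=1/2$ and $\ell=O(\log k)$ such that $N_{1/8}(\mathcal C)=O(k)$ and $\mathsf{WC}_{1/8}(\mathcal C)\ge k^3/16$.

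Appendix F gives the construction.

## 5 Proof Sketch

For a test $\psi:\mathcal Z^N\to[0,1]$, write $\psi(P)=\mathbb E_{P^{\otimes N}}[\psi]$. The key lemma says that a small amount of information about $P$ lets us replace $P$ by an average of distributions, as far as $\psi$ can tell.

**Lemma 1 (Averaging).** Let $\nu$ be a finitely supported prior on $\Delta(\mathcal Z)$, let $\psi$ be a test, and let $\eta\in(0,1/2]$. Put $K=(2/\eta)\exp(2N^2\ell^2/\eta^2)$. There is a prior $\nu'\le K\nu$ whose mean $\bar P$ satisfies $\psi(\bar P)\ge\mathbb E_\nu[\psi(P)]-\eta$.

*Proof sketch of Theorem 1.* Fix $f$ and a prior on the instances that $f$ undervalues. Run the selection rule against simulated data from this prior. The result is a test that distinguishes these instances from every instance with $Q^\pi=f$.

By Lemma 1, the test also distinguishes an *averaged* instance $\bar P$ from them. Hence $\bar P$ has divergence $\Omega(1/N)$ from all instances with $Q^\pi=f$.

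The equation $Q^\pi=f$ imposes one linear constraint at each state-action pair, and the multipliers of these constraints form a weight. If no weight were strong at $\bar P$, we could repair the averaged MDP at negligible cost so that $Q^\pi=f$. So some weight has strength $\Omega(1/N)$.

Strength is linear in $P$. This weight therefore works for a fraction $\exp(-O(N^2\ell^2))$ of the prior. Since the prior was arbitrary, greedy covering produces the witness class. ∎

## 6 Discussion

Under value realizability, a single-policy assumption permits learning with polynomially many samples exactly when it has polynomial weight complexity. The search for weaker coverage assumptions is therefore a search for better weight classes.

The result has three limits.

- It concerns single-policy assumptions. A promise about the whole MDP can help in other ways. For example, if all transitions and rewards are known to be deterministic, squared Bellman errors can be observed directly.
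- It concerns i.i.d. transitions. Averaging trajectory laws can destroy the Markov property, and we do not treat that setting.
- It is statistical. Corollary 1 concerns program (2), not its no-regret implementation. Moreover, if one-way permutations exist, an efficient learner need not yield efficiently computable weights (Appendix F).

## Appendix A: Related Work

### A.1 Weighted Bellman errors and lower bounds

Weighted Bellman errors appear in Uehara et al. (2020), Xie and Jiang (2020) and Jiang and Huang (2020). The closest upper bounds are those of Zanette and Wainwright (2022). They allow arbitrary test functions and recover both weight realizability and completeness. Propositions 2.1 and 3.1 are variants of their results. Our contribution is necessity.

The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024). Both exploit the resemblance between a hard instance and an averaged or aggregated MDP. Their families are designed to have this property, whereas we find the averaged MDP for an arbitrary family.

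Liu et al. (2026) give a lower bound and a collection of sufficient conditions under $Q^\star$-realizability. Amortila et al. (2026) unify coverage notions for linear evaluation.

### A.2 Proof techniques

The entropy argument in Lemma 1 is known as pinning or correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2013). Blanc and Valiant (2024) use related ideas to compare models of data corruption.

Vadhan (2017) and Kothari and Livni (2018) turn tests into learners when the null hypothesis is random labels. Our null is composite, since it contains every MDP with a given value function.

Lemma 2 is an elementary form of the duality of Honda and Takemura (2010). Larsson et al. (2025) study the corresponding duality for general linear constraints. The test in Algorithm 1 follows the betting approach of Waudby-Smith and Ramdas (2024).

## Appendix B: Proof of Proposition 2.1

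Fix $I\in\mathcal C$ and $f$ with $J_f<J_I-\epsilon$.

(i) By (1), $\mathbb E[w^\pi u_f]>\epsilon/V$. Take $w=\min(\lambda w^\pi,1/2)$. Since $0\le\lambda w^\pi-w\le(\lambda w^\pi)^2/2$ and $|u_f|\le1$,

$$\Phi_{P_I}(w,f)\ge\lambda\epsilon/V-\tfrac52\lambda^2C^2 .$$

The choice $\lambda=\epsilon/(5VC^2)$ gives $\kappa=\epsilon^2/(10V^2C^2)$, using at most $|\mathcal W_0|$ weights.

(ii) Let $e=(\mathcal T^\pi f-f)/V$ and $w=e/4$. There are at most $|\mathcal F|^2$ such weights, and $\Phi_{P_I}(w,f)\ge\|e\|^2_{2,\mu}/8$. By (1) and Jensen's inequality, $\epsilon^2/V^2\le\|e\|^2_{2,d^\pi}\le C\|e\|_{2,\mu}^2$. ∎

## Appendix C: Theoretical Analysis of the Main Theorem

### C.1 Key lemmas

*Proof of Lemma 1.* Draw $P\sim\nu$, and then draw $z_1,z_2,\dots$ i.i.d. from $P$. Let $h_t$ be the conditional entropy of $z_{t+1}$ given $z_1,\dots,z_t$. By exchangeability, $\ell\ge h_0\ge h_1\ge\dots\ge0$.

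Put $k=\lceil2N\ell/\eta^2\rceil$. Some $m\in\{0,N,\dots,(k-1)N\}$ has $h_m-h_{m+N}\le\ell/k$. This $m$ is at most $2N^2\ell/\eta^2$.

For a prefix $x=(z_1,\dots,z_m)$, let $\nu_x$ be the posterior and $\bar P_x$ its mean. Let $R_x$ be the conditional law of the next $N$ samples. Each marginal of $R_x$ equals $\bar P_x$, so

$$\mathbb E_x\,\mathrm{KL}(R_x\,\|\,\bar P_x^{\otimes N})=\sum_{j=0}^{N-1}(h_m-h_{m+j})\le\frac{N\ell}{k}\le\frac{\eta^2}{2}.$$

Also $\mathbb E_x\mathbb E_{R_x}[\psi]=\mathbb E_\nu[\psi(P)]$. The inequalities of Pinsker and Jensen now give

$$\mathbb E_x[\psi(\bar P_x)]\ge\mathbb E_\nu[\psi(P)]-\eta/2 .$$

Prefixes of probability less than $(\eta/2)|\mathcal Z|^{-m}$ contribute at most $\eta/2$ to the left side. Hence some other prefix has $\psi(\bar P_x)\ge\mathbb E_\nu[\psi(P)]-\eta$. For this prefix, Bayes' rule gives $\nu_x\le(2/\eta)|\mathcal Z|^m\nu\le K\nu$. ∎

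**Lemma 2 (Repair).** For every $\bar P\in\Delta(\mathcal Z)$ and $f\in\mathcal F$, there are a weight $w$ and an instance $I'$ with $Q^\pi=f$ such that

$$\mathrm{KL}(\bar P\,\|\,P_{I'})\le64\,\Phi_{\bar P}(w,f).$$

If $\bar P$ is a mixture of laws of behavior-generated instances, then $I'$ can be taken behavior-generated, with $64V$ in place of $64$.

*Proof.* Let $\bar\mu$ be the state-action marginal of $\bar P$. Fix $(s,a)$ in its support. Let $p$ be the conditional law of $(r,s')$, and put $e=\mathbb E_p[u_f]$ and $\sigma^2=\mathbb E_p[u_f^2]$. We find a law $q$ and a number $w\in[-1/8,1/8]$ with

$$\mathbb E_q[u_f]=0,\qquad \mathrm{KL}(p\|q)\le64\,(we-2w^2\sigma^2).\tag{4}$$

If $e=0$, take $q=p$ and $w=0$. This covers the exit states. Now let $e>0$. The case $e<0$ is symmetric, with the outcome $(1,\top)$ in place of $(0,\bot)$.

*Case $e\ge\sigma^2/2$.* The outcome $(0,\bot)$ has $u_f=-c$ for some $c\ge1/4$. Let $q$ be the mixture of $p$ and this outcome in proportions $c:e$. Then $\mathbb E_q[u_f]=0$ and $\mathrm{KL}(p\|q)\le\log(1+e/c)\le4e$. With $w=1/8$, we have $we-2w^2\sigma^2\ge e/16$.

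*Case $e<\sigma^2/2$.* Let $\lambda=e/\sigma^2$ and $q=p\,(1-\lambda u_f)/(1-\lambda e)$. Then $\mathbb E_q[u_f]=0$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\mathrm{KL}(p\|q)\le\lambda e+\lambda^2\sigma^2+\log(1-\lambda e)\le e^2/\sigma^2 .$$

With $w=\lambda/4$, we have $we-2w^2\sigma^2=e^2/(8\sigma^2)$. This proves (4).

Outside the support set $w=0$. At non-exit pairs there, let $q$ be the mixture of $(0,\bot)$ and $(1,\top)$ with $\mathbb E_q[u_f]=0$. The laws $q$ define an MDP $M'$ in which $f=\mathcal T^\pi f$ everywhere, so $Q^\pi=f$. Take $I'=(M',\bar\mu)$ and average (4) over $\bar\mu$.

For the last claim, the flow equation $\mu(s)=(1-\gamma)\rho(s)+\gamma P(s'=s)$ is linear in $P$, so it holds for $\bar P$. Thus $\bar\mu$ is the occupancy of the policy $b=\bar\mu(\cdot|s)$ in the MDP with laws $p$, both extended arbitrarily off the support.

Give $I'$ the occupancy of $b$ in $M'$ as its data distribution. In each MDP, a sample is then the transition of $b$ at an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$. Data processing and the chain rule give

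$$\mathrm{KL}(\bar P\|P_{I'})\le\sum_{t\ge0}\gamma^t\,\mathbb E\big[\mathrm{KL}(p_{s_t,a_t}\|q_{s_t,a_t})\big]=V\,\mathbb E_{\bar\mu}[\mathrm{KL}(p\|q)],$$

where $(s_t,a_t)$ follows $b$ under the laws $p$. Now apply (4). ∎

**Lemma 3 (Covering).** Let $\mathcal P\subseteq\Delta(\mathcal Z)$, let $\mathcal G$ be a set of functions $\mathcal Z\to[-1,1]$, and let $\alpha\in(0,1]$. Suppose every finitely supported prior $\nu$ on $\mathcal P$ admits a prior $\nu'\le K\nu$ whose mean satisfies $\bar Pg\ge\alpha$ for some $g\in\mathcal G$. Then some $\mathcal G_0\subseteq\mathcal G$ satisfies

$$|\mathcal G_0|\le1+\frac{2K}{\alpha}|\mathcal Z|\log\frac9\alpha,\qquad \max_{g\in\mathcal G_0}Pg\ge\frac\alpha4\quad\text{for all }P\in\mathcal P .$$

*Proof.* Take a maximal $\alpha/4$-separated subset of $\mathcal P$ in the $\ell_1$ norm. By comparing volumes, it has at most $(9/\alpha)^{|\mathcal Z|}$ points. Say that $g$ *covers* $P$ if $Pg\ge\alpha/2$.

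Let $\nu$ be uniform on the points not yet covered, and take $\nu'$ and $g$ from the hypothesis. Since $Pg\le1$, the points covered by $g$ have $\nu'$-mass at least $\alpha/2$. Their $\nu$-mass is therefore at least $\alpha/(2K)$. Add $g$ to $\mathcal G_0$ and repeat.

After $t$ rounds, at most $(9/\alpha)^{|\mathcal Z|}e^{-t\alpha/(2K)}$ points remain. This gives the size bound. Finally, every $P\in\mathcal P$ is within $\alpha/4$ of a covered point. ∎

### C.2 Proof of Proposition 3.1

Fix $(\pi,f,w)$, and put $X=wu_f^\pi\in[-1/2,1/2]$ and $Y=X-X^2$.

If $f=Q^\pi$, then $\mathbb E[e^Y]\le\mathbb E[1+X]=1$. Hence $\Pr(\sum_iY_i>L)\le e^{-L}$.

For any $f$, we have $|Y|\le\frac32|X|$, and so

$$e^{-Y/3}\le1-Y/3+Y^2/9\le1-(X-2X^2)/3 .$$

If $w$ has strength at least $\kappa$, it follows that $\Pr(\sum_iY_i\le L)\le e^{(L-N\kappa)/3}\le e^{-L}$.

A union bound now applies. With probability at least $1-\delta$, each $\mathcal F_\pi$ contains $Q^\pi$ and excludes every $f$ against which some weight has strength at least $\kappa$. Both claims follow. ∎

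### C.3 Proof of Theorem 1

**Sufficiency.** Run Algorithm 1 on each branch with $\Pi=\{\pi\}$, $\delta=1/8$ and a witness class. Suppose $I_j\in\mathcal C$ and $J_{I_j}>J_{I_{3-j}}+\epsilon$. With probability at least $3/4$, the two lower estimates satisfy

$$\underline J_j\ge J_{I_j}-\epsilon>J_{I_{3-j}}\ge\underline J_{3-j}.$$

Choosing the larger estimate is thus a selection rule, and $N_\epsilon\lesssim\mathsf{WC}_\epsilon$.

**Necessity.** Fix $f\in\mathcal F$, and let $\mathcal P_f=\{P_I:I\in\mathcal C,\ J_I>J_f+\epsilon\}$. Let $\nu$ be a finitely supported prior on $\mathcal P_f$.

Define a test $\psi$ as follows. Given a dataset, draw $P\sim\nu$ and a second dataset from $P^{\otimes N}$. Present the two datasets to the rule in uniformly random order. Let $\psi$ be the probability that the rule picks the given dataset.

By symmetry, $\mathbb E_\nu[\psi(P)]=1/2$. By Definition 1, $\psi(P_{I'})\le1/4$ for every instance $I'$ with $Q^\pi=f$.

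Lemma 1 with $\eta=1/8$ gives a prior $\nu'\le K\nu$, with $\log K\lesssim N^2\ell^2$, whose mean has $\psi(\bar P)\ge3/8$. Take $w$ and $I'$ from Lemma 2. Pinsker's inequality yields

$$\frac1{32}\le2\big(\psi(\bar P)-\psi(P_{I'})\big)^2\le N\,\mathrm{KL}(\bar P\|P_{I'})\le64N\,\Phi_{\bar P}(w,f).$$

Thus Lemma 3 applies to $\mathcal P_f$ and the functions $wu_f-2(wu_f)^2\in[-1,1]$, with $\alpha=2^{-11}/N$. It gives $\exp(O(N^2\ell^2))$ weights such that, at each $P\in\mathcal P_f$, one of them has strength at least $2^{-13}/N$. The union of these sets over $f$, together with the zero weight, is the required class.

For behavior-generated instances, use the last claim of Lemma 2 and replace $\alpha$ by $\alpha/V$. ∎

## Appendix D: Analysis of the Universality of A-Crab

### D.1 Proof of Corollary 1

Take $\mathcal W$ and $\kappa$ from Theorem 1, and put $B=\max(4/\kappa,3V/\epsilon)$. Run (2) with the class consisting of the constants $1$ and $B$ and the functions $2B\max(\pm w,0)$ for $w\in\mathcal W$. These take values in $[0,B]$.

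Let $\mathcal L_\mu$ and $\mathcal E_\mu$ be the population versions of $\mathcal L_{\mathcal D}$ and $\mathcal E_{\mathcal D}$. By Hoeffding's inequality, $O(B^2V^2\log(2|\mathcal F||\Pi||\mathcal W|/\delta)/\epsilon^2)$ transitions make all empirical values $\epsilon$-accurate with probability at least $1-\delta$. We work on this event.

Put $J_\mu=\mathbb E_\mu[r]$. For every policy $\pi'$, the flow equation gives

$$\mathcal L_\mu(\pi',f)=J_f(\pi')-J_\mu+\mathbb E_\mu[\mathcal T^{\pi'}f-f].\tag{5}$$

Compare $f^\pi$ with $Q^\pi$ in the critic's objective. Since $|\mathcal L_{\mathcal D}|\le V$ and $\mathcal E_{\mathcal D}(\pi,Q^\pi)\le\epsilon$, we get $\mathcal E_\mu(\pi,f^\pi)\le V+2\epsilon\le3V$.

If $J_f<J(\pi)-\epsilon$, some $w\in\mathcal W$ has $\mathbb E[wu_f]\ge\kappa$. Its positive or negative part then shows that $\mathcal E_\mu(\pi,f)\ge BV\kappa\ge4V$. Therefore $J_{f^\pi}\ge J(\pi)-\epsilon$.

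The constant weight $B$ gives $|\mathbb E_\mu[\mathcal T^\pi f^\pi-f^\pi]|\le3V/B\le\epsilon$. By (5),

$$\mathcal L_{\mathcal D}(\pi,f^\pi)\ge J(\pi)-J_\mu-3\epsilon .$$

Optimality of the critic at $\hat\pi$ gives

$$\mathcal L_{\mathcal D}(\hat\pi,f^{\hat\pi})\le\mathcal L_{\mathcal D}(\hat\pi,Q^{\hat\pi})+2\epsilon\le J(\hat\pi)-J_\mu+3\epsilon .$$

Optimality of $\hat\pi$ completes the proof. ∎

### D.2 Proof of Theorem 2

We use Maurey's sampling argument twice. A convex combination of functions bounded by $b$ on $\mathcal S\times\mathcal A$ is within $\xi b$, in supremum norm, of an average of $O(\ell/\xi^2)$ of them. This follows from Hoeffding's inequality and a union bound over $(s,a)$.

Put $\kappa=2^{-13}/N$ and $\xi=\min(\epsilon,\kappa/2)$. There is a $\xi V$-net $\mathcal F'$ of $\bar{\mathcal F}$ with $\mathcal F\subseteq\mathcal F'\subseteq\bar{\mathcal F}$ and $\log|\mathcal F'|\lesssim\ell\log(2|\mathcal F|)/\xi^2$. Theorem 1 gives a $(\kappa,\epsilon)$-witness class $\mathcal W\ni0$ for $\mathcal C$ relative to $\mathcal F'$.

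Fix $I\in\mathcal C$. For $g\in\mathcal K$, define

$$G(g)=J_I-J_{Q^\pi+g},\qquad e_g(s,a)=\mathbb E[u_{Q^\pi+g}\mid s,a].$$

Both are linear in $g$ and at most $1$ in absolute value.

If $G(g)>2\epsilon$, the net point nearest to $Q^\pi+g$ undervalues $\pi$ by more than $\epsilon$. Its witness $w$ satisfies $\mathbb E_\mu[we_g]\ge\kappa-\xi\ge\kappa/2$. If $G(g)\le2\epsilon$, take $w=0$. In both cases,

$$(2/\kappa)\,\mathbb E_\mu[we_g]-G(g)\ge-2\epsilon .$$

By the minimax theorem, one $\bar w\in\mathrm{conv}(\mathcal W)$ satisfies this inequality for all $g\in\mathcal K$. Since $\mathcal K=-\mathcal K$, the left side at $\bar w$ has absolute value at most $2\epsilon$.

Approximate $\bar w$ to within $\kappa\epsilon/2$ by an average of $O(\ell/(\kappa\epsilon)^2)$ members of $\mathcal W$. This adds at most $\epsilon$ to the error. Let $\mathcal W^\star$ consist of all such averages, multiplied by $2/(V\kappa)$. Taking $g=f-Q^\pi$ and applying (1) proves the claim. ∎

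## Appendix E: Proof of Theorem 3

**(a) Constructing the weights.** For $P\in\Delta(\mathcal Z)$, run the algorithm on $N$ draws from $P$. Let $v(P)$ be the mean of $\hat v$, and let $p_P$ be the law of $\hat\pi$.

For $\theta\in\Theta$, define the nonempty polytope

$$\mathcal H_\theta=\big\{P'\in\Delta(\mathcal Z):\ \mathbb E_{P'}\big[\mathbf 1\{(s,a)=y\}\,u^\pi_{f_\pi}\big]=0\ \text{ for all }y\in\mathcal S\times\mathcal A,\ \pi\in\Pi\big\}.$$

Each $P'\in\mathcal H_\theta$ is the law of an instance with profile $\theta$. To see this, use the conditional laws of $P'$ on its support, and those of any MDP with profile $\theta$ elsewhere.

Let $\psi_\theta$ be the conditional mean of $(2+\hat v-J_\theta(\hat\pi))/3\in[0,1]$ given the dataset. Pessimism gives $\psi_\theta(P')\le2/3$ on $\mathcal H_\theta$. Define

$$\mathcal P_\theta=\{P\in\Delta(\mathcal Z):v(P)-J_\theta(p_P)\ge\epsilon\}.$$

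Apply Lemma 1 with $\eta=\epsilon/6$ to any finitely supported prior on $\mathcal P_\theta$. The resulting mean satisfies $\psi_\theta(\bar P)\ge2/3+\epsilon/6$. Hence $\bar P$ has total variation distance at least $\alpha=\epsilon/(6N)$ from every point of $\mathcal H_\theta$.

By the minimax theorem, some $g:\mathcal Z\to[0,1]$ satisfies $\bar Pg-c\ge\alpha$, where $c=\max_{P'\in\mathcal H_\theta}P'g$. Linear programming duality provides multipliers $\mathbf w$ with $g-c\le X_{\mathbf w,\theta}$ on $\mathcal Z$. Since $g-c\in[-1,1]$, the function $\min(X_{\mathbf w,\theta},1)$ lies in $[-1,1]$ and has $\bar P$-mean at least $\alpha$.

Lemma 3 now yields a class $\mathcal W_\theta$ of such tuples, of the stated size, with

$$\max_{\mathbf w\in\mathcal W_\theta}\mathbb E_P[\min(X_{\mathbf w,\theta},1)]\ge t:=\frac{\epsilon}{24N}\qquad\text{for all }P\in\mathcal P_\theta .\tag{6}$$

If $\mathcal P_\theta$ is empty, take $\mathcal W_\theta=\{0\}$.

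**Analyzing the program.** Let $\hat P$ be the empirical law of the $n$ transitions. Statement (6) applies to $\hat P$ itself. Thus $\theta\in\hat\Theta$ implies $\hat P\notin\mathcal P_\theta$, that is,

$$J_\theta(p_{\hat P})>v(\hat P)-\epsilon .$$

No union bound over $\Theta$ is needed.

For the true profile $\theta^\star$, each clipped error has mean at most zero. Hoeffding's inequality gives $\theta^\star\in\hat\Theta$, except with probability $|\mathcal W_{\theta^\star}|e^{-nt^2/2}\le\delta/2$.

Next, $N$ draws from the dataset repeat an index with probability at most $N^2/(2n)$. Hence $|\mathbb E[v(\hat P)]-v(P_I)|\le N^2/n$. Changing one transition changes $v(\hat P)$ by at most $2N/n$. McDiarmid's inequality therefore gives $v(\hat P)\ge v(P_I)-\epsilon$, except with probability $\delta/2$.

On both events,

$$J(\hat p)=J_{\theta^\star}(\hat p)\ge\inf_{\theta\in\hat\Theta}J_\theta(\hat p)\ge\inf_{\theta\in\hat\Theta}J_\theta(p_{\hat P})\ge v(P_I)-2\epsilon .$$

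**(b)** For each level $v\in\{\epsilon,2\epsilon,\dots\}\cap[0,1]$, let $\Lambda_v$ be the closed convex hull of $\{P_I^{\otimes N}:I\in\mathcal C,\ J^\circ(I)\ge v\}$. Skip the levels for which this set is empty.

Present independent datasets with laws $\lambda$ and $\lambda'$ to the learner in uniformly random order. Let $A(\lambda,\lambda')$ be the probability that it picks the one drawn from $\lambda$. This function is bilinear, and $A(\lambda,\lambda)=1/2$. By the minimax theorem, some $\lambda_v\in\Lambda_v$ has $A(\lambda,\lambda_v)\ge1/2$ for all $\lambda\in\Lambda_v$.

At each level, run the learner $\lceil\log_2(1/\epsilon)\rceil$ times on fresh real data against fresh simulated data from $\lambda_v$. There are at most $\epsilon^{-2}$ runs. Let $v_0$ be the highest level at which the real branch is picked, and let $\hat\pi$ be the policy from such a run. If it is never picked, set $v_0=0$ and choose any policy. Output $\hat\pi$ and $\hat v=v_0-2\epsilon$.

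Take any real instance in $\mathcal U$. A run at level $v$ picks the real branch with a policy of value below $v-\epsilon$ with probability at most $\epsilon^3$. This holds by hypothesis for each generator of $\Lambda_v$, and extends to $\lambda_v$ by linearity and continuity. Thus $J(\hat\pi)\ge v_0-\epsilon$ except with probability $\epsilon$, and so $\mathbb E[J(\hat\pi)]\ge\mathbb E[\hat v]$.

Finally, if $I\in\mathcal C$, then $v_0\ge\epsilon\lfloor J^\circ(I)/\epsilon\rfloor$ with probability at least $1-\epsilon$. Hence $\mathbb E[\hat v]\ge J^\circ(I)-4\epsilon$. ∎

## Appendix F: Analysis of the Optimality of the Exponent

### F.1 Proof of Proposition 4.1

**Construction.** Let $d=k^2$ and $\tau=1/k$. There is one action. The non-exit states are the initial state $s_0$, the states $x_1,\dots,x_d$, and $y_+,y_-$.

The condition contains one instance for each $\chi\in\{\pm1\}^d$:

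- The states $s_0,y_+,y_-$ are absorbing with reward $1/2$.
- From $x_i$, the outcome is $(1/2,y_{\chi_i})$ with probability $1-\tau/16$. The outcomes $(0,\bot)$ and $(1,\top)$ have probability $\tau/32$ each.
- The data distribution is uniform on $x_1,\dots,x_d$.

Let $\mathcal F=\{f_1,f_2\}$. Off the exits, $f_1\equiv1$, while

$$f_2(s_0)=1/2,\qquad f_2(x_i)=1,\qquad f_2(y_\pm)=1\pm4\tau .$$

Every instance has $Q^\pi=f_1$ and value $1/2$, and $J_{f_2}=1/4$.

Call a transition *regular* if it goes from some $x_i$ to $y_\pm$ with reward $1/2$. Then $u_{f_2}=\pm\tau$ on regular transitions, and $u_{f_2}=\pm1/2$ on the two exit outcomes.

**The weight complexity is large.** For a fixed weight, write $w_i=w(x_i)$. Its strength $\Phi_\chi$ against $f_2$ in instance $\chi$ satisfies

$$\frac{d}{16\tau}\,\Phi_\chi\le\sum_{i=1}^d\Big[\Big(1-\frac{\tau}{16}\Big)\frac{w_i\chi_i}{16}-\frac{w_i^2}{512}\Big].$$

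For uniform $\chi$, the exponential of the right side has mean at most one, because $\cosh x\le e^{x^2/2}$. So each weight has strength at least $\kappa$ on at most a fraction $e^{-d\kappa/(16\tau)}$ of the instances. Any witness class therefore has $\log|\mathcal W|/\kappa\ge d/(16\tau)=k^3/16$.

**Selection is easy.** Say that a dataset *passes* if both of the following hold:

- At most a fraction $\tau/8$ of its transitions are irregular.
- No $x_i$ has regular transitions to both $y_+$ and $y_-$.

The rule picks a passing branch if there is one. Let $N=Ck$ for a large constant $C$. By a Chernoff bound, an instance in $\mathcal C$ passes with probability at least $7/8$.

A rival of lower value has $Q^\pi=f_2$. Let $q$ be its probability of an irregular transition, and let $q_i^\pm$ be the probabilities of its regular transitions. If $q\ge\tau/4$, it fails with probability at least $7/8$ by a Chernoff bound.

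Otherwise, summing the Bellman equations at the states $x_i$ gives $\tau\sum_i|q_i^+-q_i^-|\le q<\tau/4$. Hence

$$\sum_i2\min(q_i^+,q_i^-)\ge1-q-\tfrac14\ge\tfrac12 .$$

So the rival's law has a mixture component of mass at least $1/2$ in which the transition is regular and its sign is a fair coin independent of the index $i$.

Among $2k$ draws from this component, an index repeats with probability at least $1/2$. This is the birthday bound, for which the uniform law on $k^2$ indices is the worst case. The first repeated pair has opposite signs with probability $1/2$. For large $C$ there are enough independent groups of $2k$ draws that the rival fails with probability at least $7/8$.

The rule is therefore correct with probability at least $3/4$. ∎

### F.2 A computational obstruction

Suppose one-way permutations secure against polynomial-size circuits exist. By Goldreich and Levin (1989), there is then an efficiently computable permutation $\sigma$ of $\{0,1\}^k$ with a hard-core bit. This is an efficiently computable sign $h(j)$ with which no polynomial-size circuit applied to $\sigma(j)$ has non-negligible correlation, for uniform $j$.

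Modify the construction as follows. Use states $x_j,y_j$ for $j\in\{0,1\}^k$. Let $x_{\sigma(j)}$ move to the absorbing state $y_j$ with reward $1/2$, and call only these transitions regular. Set $f_2(y_j)=1+h(j)/2$, so that $u_{f_2}=h(j)/8$ on regular transitions.

The true instance produces only regular transitions. For a rival with $Q^\pi=f_2$, the Bellman equations give $q\ge(1-q)/8$, so $q\ge1/9$. Selection thus takes a constant number of samples and polynomial time.

On the other hand, the strength of a weight is at most $\mathbb E[w(x_{\sigma(j)})h(j)]/8$. This is negligible for every weight computed by a polynomial-size circuit.
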